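\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Lower Bounds for Cut Sketches by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carlson, Kolla, Srivastava and Trevisan proved that $\Omega(n\log n/\eps^2)$
bits are needed to record every cut of an $n$-vertex graph within a factor of
$1\pm\eps$, for $\eps=\omega(n^{-1/4})$. We give a short, self-contained proof
of their theorem, with a better constant. Color one side of a bipartite graph
at random, and let each vertex on the other side follow the majority of its
neighbors. The expected size of this cut in a second graph reveals how many
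edges the two graphs share. This observation replaces both the hyperplane
rounding and the asymptotic enumeration of regular graphs in the original
proof.
\end{abstract}

\section{Introduction}

The Laplacian $L_G$ of a graph $G$ on $n$ vertices, with edge weights $w_{uv}$,
has the quadratic form
\[ x^TL_Gx=\sum_{uv\in E(G)}w_{uv}(x_u-x_v)^2 . \]
A vector $x\in\{-1,1\}^n$ describes a cut, and $x^TL_Gx$ is then four times the
weight of that cut. Cut sparsifiers \cite{bk96} and spectral sparsifiers
\cite{st04} are sparse graphs which preserve this form within a factor of
$1\pm\eps$, on $\{-1,1\}^n$ and on $\R^n$ respectively. By \cite{bss},
$O(n/\eps^2)$ weighted edges always suffice, so the cuts of an unweighted graph
can be recorded to this accuracy in $O(n\log n/\eps^2)$ bits.

One may ask whether some other kind of data structure is more economical. We
work in the model of \cite{ckst}.

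\begin{definition}
A function $f:\{-1,1\}^n\to\R$ is an {\em $\eps$-cut sketch} of $G$ if
\begin{equation}\label{eqn:sketch}
(1-\eps)\,x^TL_Gx\le f(x)\le(1+\eps)\,x^TL_Gx
\end{equation}
for all $x\in\{-1,1\}^n$. Replacing $\{-1,1\}^n$ by $\R^n$ defines an
{\em $\eps$-spectral sketch}.

A {\em sketching scheme} assigns a bit string to each graph on $n$ vertices, in
such a way that the string alone determines a sketch of the graph.
\end{definition}

Andoni et al.\ \cite{andoni} showed that cut sketching requires
$\Omega(n/\eps^2)$ bits. Carlson, Kolla, Srivastava and Trevisan
\cite[Theorem 3.2]{ckst} obtained the optimal order: for
$\eps=\omega(n^{-1/4})$, some graph requires
$\frac{n\lg n}{2304\eps^2}(1-o_n(1))$ bits. The purpose of this paper is to
give a simpler proof of their theorem. It uses only linearity of expectation
and a count of words over a finite alphabet. It also gives $400$ in place of
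$2304$, and remains meaningful for $\eps$ as small as a constant multiple of
$n^{-1/2}$ (Theorem \ref{thm:cutlb}).

\subsection{Related Work}

The closest work is \cite{ckst}, and the overall plan is theirs: show that
graphs with a common sketch share many edges, which they call {\em rigidity},
and then count. Later papers such as \cite{cen,cheng,profiles} quote the bound
from there, and we know of no shorter proof in the literature.

The random cut that we use is not new. Choosing one set of signs at random and
the other by majority is the classical method for ``unbalancing lights''
\cite[Section 2.5]{as}, and similar local rules gain $\Omega(1/\sqrt d)$ per
edge in $d$-regular triangle-free graphs \cite{shearer,hrss}. The correlation
between a majority and one of its voters is a textbook computation
\cite{odonnell}. In the sketching literature, \cite{akw,andoni} already use
bipartite graphs which are regular on one side, together with a random subset
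of one side and the vertices on the other side which lean toward it. They do so
within a reduction from the Gap-Hamming problem. Our contribution is the
observation that the expected size of the majority cut proves rigidity
directly.

Liu, Nguyen, Singer and Woodruff \cite{lnsw} recently proved streaming lower
bounds for finding a nearly maximum cut, using large families of graphs no two
of which share such a cut. Families of this kind also give lower bounds for
sketches. As we recall it, their bound for sparse graphs has the form
$\Omega(n\log(\eps^2n)/\eps^2)$. We have not checked that part of their paper,
and we claim no novelty for the wider range of $\eps$ in Theorem
\ref{thm:cutlb}.

\subsection{Techniques}

The proof in \cite{ckst} has two substantial ingredients. To separate two
$d$-regular bipartite graphs with adjacency matrices $A_G$ and $A_H$, it embeds
the vertices in the sphere by normalizing the columns of
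$I+(A_H-A_G)/\sqrt d$, and analyzes a Goemans--Williamson rounding of this
embedding. To show that there are many such graphs, it applies the
McKay--Wormald formula for the number of regular graphs and passes to double
covers. That formula requires $d=o(\sqrt n)$, which accounts for the hypothesis
$\eps=\omega(n^{-1/4})$.

We instead test both graphs on the majority cut of $G$, whose definition does
not involve $H$. Two vertices on opposite sides of the bipartition are
separated with probability $1/2-\Theta(1/\sqrt d)$ if they are adjacent in $G$,
and with probability exactly $1/2$ if they are not. The expected size of the
cut in $H$ is therefore an affine function of $|E(G)\cap E(H)|$, and rigidity
follows by averaging \eqref{eqn:sketch}.

This argument needs equal degrees only on the side which takes the majorities.
The vertices on that side may therefore choose their neighbors independently.
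The hard instances become the words of length $m$ over $q$ letters, and the
enumeration formula is replaced by the number $q^m$.

\subsection{Notation and Organization}

We write $\lg$ for the logarithm to base two and $[q]$ for $\{1,\dots,q\}$. All
graphs below are simple and unweighted. We assume $0<\eps<1$, since for
$\eps\ge1$ the zero function is a sketch of every graph.

Section 2 contains the whole proof. The bound for spectral sketches and two
variants are derived in the remarks at its end.

\section{Lower Bound for Cut Sketches}

\begin{theorem}\label{thm:cutlb}
For every $n$ and every $0<\eps<1$, an $\eps$-cut sketching scheme for
$n$-vertex graphs must assign to some graph a string of at least
\[ \frac{n}{200\eps^2}\,\lg\frac{\eps^2n}{100} \]
bits. When $\eps\ge n^{-1/4}$, this is at least
$\frac{n\lg n}{400\eps^2}\,(1-o_n(1))$.
\end{theorem}

We begin by showing that a sketch pins down many of the edges of a graph.

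\begin{lemma}[Rigidity by Majority Vote]\label{lem:rigid}
Let $k\ge0$ be an integer, and let $G$ and $H$ be bipartite graphs with sides
$U$ and $V$, in both of which every vertex of $U$ has degree $2k+1$. If $G$ and
$H$ have a common $\eps$-cut sketch $f$, then the fraction $\delta$ of the
edges of $H$ which are not in $G$ is at most $4\eps\sqrt k$.
\end{lemma}

\begin{proof}
Give the vertices $v\in V$ independent uniform signs $x_v$, and give each
$u\in U$ the majority sign $x_u$ of its neighbors in $G$. Let
$p=\binom{2k}{k}4^{-k}$ be the probability that $2k$ random signs are tied.
Then for $u\in U$ and $v\in V$,
\[
\Pr[x_u\ne x_v]=
\begin{cases}
1/2 & \text{if } uv\notin E(G),\\
(1-p)/2 & \text{if } uv\in E(G).
\end{cases}
\]
Indeed, in the first case $x_v$ is independent of $x_u$. In the second,
condition on the signs of the other $2k$ neighbors of $u$. If they are tied,
then $x_u=x_v$. If not, their sum has absolute value at least two, so they
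determine $x_u$, while $x_v$ is still uniform.

Both graphs have $m=(2k+1)|U|$ edges. Summing over these edges gives
\[ \E\,x^TL_Gx=2m(1-p),\qquad \E\,x^TL_Hx=2m(1-p+\delta p). \]
By \eqref{eqn:sketch}, $(1-\eps)x^TL_Hx\le f(x)\le(1+\eps)x^TL_Gx$ for every
$x$. Taking expectations,
\begin{equation}\label{eqn:main}
(1-\eps)(1-p+\delta p)\le(1+\eps)(1-p).
\end{equation}
If $k=0$, then $p=1$ and \eqref{eqn:main} forces $\delta=0$. If $k\ge1$, we
rearrange \eqref{eqn:main} as $\delta p\le\eps(2-2p+\delta p)\le2\eps$. This
gives $\delta\le4\eps\sqrt k$, because
\[
p^2=\prod_{j=1}^k\Big(1-\frac1{2j}\Big)^2
\ge\frac14\prod_{j=2}^k\Big(1-\frac1j\Big)=\frac1{4k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutlb}]
We may assume $\eps^2n>100$, as the bound is trivial otherwise. Set
\[
k=\Big\lfloor\frac1{64\eps^2}\Big\rfloor,\qquad d=2k+1,\qquad
q=\Big\lfloor\frac n{3d}\Big\rfloor .
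\]
Then $1/(64\eps^2)\le d\le2/\eps^2$, so
$q\ge\lfloor\eps^2n/6\rfloor\ge\eps^2n/12$. Let $V$ consist of $d$ disjoint
blocks of $q$ vertices, and let $U$ consist of the remaining vertices, of which
there are at least $2n/3$.

Consider the bipartite graphs in which each vertex of $U$ has exactly one
neighbor in each block. They have $m=d|U|\ge n/(96\eps^2)$ edges. Listing the
neighbor chosen by each vertex in each block identifies these graphs with the
$q^m$ words in $[q]^m$, and $|E(H)\setminus E(G)|$ is the number of positions
in which the words $G$ and $H$ differ.

Fix $G$. Since $4\eps\sqrt k\le1/2$, Lemma \ref{lem:rigid} shows that any $H$
which receives the same string as $G$ differs from it in at most $m/2$
positions. There are at most $2^m$ choices for this set of positions, and at
most $q^{m/2}$ choices for the letters of $H$ in them. Hence the number of
distinct strings used by the scheme is at least
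\begin{equation}\label{eqn:count}
\frac{q^m}{2^m\,q^{m/2}}=\Big(\frac q4\Big)^{m/2}.
\end{equation}
Fewer than $2^{b+1}$ strings have length at most $b$. As $m\ge|U|\ge2$, some
string has length at least
\[
\frac m2\lg\frac q4-1\;\ge\;\frac m2\lg\frac q8\;\ge\;
\frac n{192\eps^2}\lg\frac{\eps^2n}{96},
\]
which implies the first claim. For the second, note that $\eps\ge n^{-1/4}$
gives $\lg(\eps^2n/100)\ge\frac12\lg n-7$.
\end{proof}

\begin{remark}
A spectral sketch restricts to a cut sketch. Theorem \ref{thm:cutlb} therefore
also implies the bound $\frac{n\lg n}{500\eps^2}(1-o_n(1))$ for spectral
sketches, which has a separate proof in \cite[Theorem 2.1]{ckst}.
\end{remark}

\begin{remark}
A scheme which is correct on only half of our graphs still needs half the
number of strings in \eqref{eqn:count}, so the bound drops by at most one bit.
By fixing the coins, the same holds for a randomized scheme which, on each
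graph, produces an $\eps$-cut sketch with probability at least $1/2$.
\end{remark}

\begin{remark}
The hard instances can be made regular, as they are in \cite{ckst}. Let $U$
also consist of $d$ blocks of size $q$, so that there are $2dq$ vertices, and
join each block of $U$ to each block of $V$ by a perfect matching. Now
$m=d^2q$, and there are $(q!)^{d^2}\ge(q/e)^m$ such graphs, all $d$-regular and
all of the form considered above. They require at least $(q/(4e^2))^{m/2}$
distinct strings.
\end{remark}

\begin{thebibliography}{LNSW26}

\bibitem[ACK+16]{andoni}
A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff, and Q.~Zhang.
On sketching quadratic forms. In {\em ITCS}, pages 311--319, 2016.

\bibitem[AKW14]{akw}
A.~Andoni, R.~Krauthgamer, and D.~P. Woodruff.
The sketching complexity of graph cuts. arXiv:1403.7058, 2014.

\bibitem[AS16]{as}
N.~Alon and J.~H. Spencer.
{\em The Probabilistic Method}. Wiley, fourth edition, 2016.

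\bibitem[BK96]{bk96}
A.~A. Bencz\'ur and D.~R. Karger.
Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time.
In {\em STOC}, pages 47--55, 1996.

\bibitem[BSS12]{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
{\em SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[CCPS21]{cen}
R.~Cen, Y.~Cheng, D.~Panigrahi, and K.~Sun.
Sparsification of directed graphs via cut balance.
In {\em ICALP}, 2021. arXiv:2006.01975.

\bibitem[CGK+26]{profiles}
F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, E.~Tani, and A.~Tomkins.
Sketching intersection profiles: a simple proof and three applications.
arXiv:2606.13182, 2026.

\bibitem[CKST19]{ckst}
C.~Carlson, A.~Kolla, N.~Srivastava, and L.~Trevisan.
Optimal lower bounds for sketching graph cuts.
In {\em SODA}, pages 2565--2569, 2019.
Theorem numbers and constants refer to arXiv:1712.10261.

\bibitem[CLL+24]{cheng}
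Y.~Cheng, M.~Li, H.~Lin, Z.-Y. Tai, D.~P. Woodruff, and J.~Zhang.
Tight lower bounds for directed cut sparsification and distributed min-cut.
arXiv:2406.13231, 2024.

\bibitem[HRSS14]{hrss}
J.~Hirvonen, J.~Rybicki, S.~Schmid, and J.~Suomela.
Large cuts with local algorithms on triangle-free graphs.
arXiv:1402.2543, 2014.

\bibitem[LNSW26]{lnsw}
Y.~P. Liu, H.-A. Nguyen, N.~G. Singer, and D.~P. Woodruff.
Streaming complexity separations for dense and sparse graphs.
arXiv:2605.09814, 2026.

\bibitem[O'D14]{odonnell}
R.~O'Donnell.
{\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[She92]{shearer}
J.~B. Shearer.
A note on bipartite subgraphs of triangle-free graphs.
{\em Random Structures \& Algorithms}, 3(2):223--226, 1992.

\bibitem[ST04]{st04}
D.~A. Spielman and S.-H. Teng.
Nearly-linear time algorithms for graph partitioning, graph sparsification, and
solving linear systems. In {\em STOC}, pages 81--90, 2004.

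\end{thebibliography}
\end{document}
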